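\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,natbib,enumitem}
\usepackage{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\name}{\texttt{NoSide}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ind}{\mathbf{1}}

\title{The Value of Side Information in Private Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Private optimizers often rely on non-sensitive side information, such as a preconditioner built from token frequencies. We determine how much $k$ bits of side information can be worth, in the worst case over all learning problems with bounded loss. Suppose that an $(\eps,\delta)$-private learner needs $n$ examples when it has the side information. At constant accuracy and $\eps$, and allowing $\delta$ to grow to $\sqrt\delta$, we show that $\Theta(n+k+nk/\log(1/\delta))$ examples are necessary and sufficient without it. For learners built from Gaussian noise, the answer depends on adaptivity. If the learner has a fixed number $r$ of rounds, its side information can be replaced by $O(k^{2^r})$ additional examples at a constant-factor cost in privacy, and the exponent $2^r$ is optimal. Our lower bounds hold against all private algorithms, already for linear losses on a simplex. They also show that the $\sqrt{k}$ overhead of the known method for privately tuning over $2^k$ hyperparameter settings cannot be avoided in general.
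\end{abstract}

\section{Introduction}

A standard way to improve training under differential privacy (DP) is to give the optimizer some knowledge of the data for free. \citet{li2022} showed that a small amount goes a long way. Their method, \texttt{AdaDPS}, rescales gradients by public statistics before clipping and adding noise, and this raises accuracy substantially. The privacy guarantee assumes that these statistics are non-sensitive. When no such source exists, one needs to know whether more private data can make up for it, and how much more.

Without privacy, the question has a short answer. One trains a model for each of the $2^k$ values that $k$ bits of side information can take, and compares the models on $O(k)$ held-out examples. The same additive cost holds under pure DP \citep{gupta2010,liu2019}. Private training, however, uses approximate DP or Gaussian noise, and there the known methods degrade. Either $\delta$ is multiplied by $2^k$ \citep{liu2019}, or the privacy loss is multiplied by $\sqrt k$ \citep{papernot2022}. To our knowledge, it was open whether any multiplicative loss is necessary for algorithms that may exploit the structure of the problem.

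We show that it is, and find its size. The side information may be any function of the data distribution, and the learner may use it in any way. Table~\ref{tab:main} gives the number of bits that a private learner can always do without.

\paragraph{With Approximate Privacy.} The first $\log(1/\delta)$ bits are worth only a constant factor in sample size. Every further $\log(1/\delta)$ bits can be worth as much as the entire dataset, and no more.

\paragraph{With Gaussian Noise.} Side information is worth more to a more adaptive learner. At a constant privacy budget, a one-round learner can dispense with about $\sqrt n$ bits, a two-round learner with $n^{1/4}$ bits, and so on. After $\log\log n$ rounds, only a constant number of bits can be removed for free.

\begin{table}[h]
\centering
\begin{tabular}{@{}llll@{}}
\toprule
\textbf{Learner with side information} & \textbf{Removable bits} $k^*$ & \textbf{Removal} & \textbf{Impossibility}\\
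\midrule
$(1,0)$-DP & $n$ & known & elementary\\
$(1,\delta)$-DP & $\min\{n,\ \ln(1/\delta)\}$ & known; Theorem~\ref{thm:approx} & Theorem~\ref{thm:lb-approx}\\
$\rho$-zCDP & $\min\{n,\ 1/\rho\}$ & known; Theorem~\ref{thm:approx} & Theorem~\ref{thm:lb-gauss}\\
$r$ Gaussian rounds, budget $\rho$ & $\min\{n,\ \rho^{-1}(n\rho)^{1/2^r}\}$ & Theorem~\ref{thm:gauss} & Theorem~\ref{thm:lb-gauss}\\
\bottomrule
\end{tabular}
\caption{The number of bits that can always be removed using $O(n)$ examples and a constant privacy budget. The bounds are tight up to constants, and up to a factor $O(\min\{r,\log\log n\})$ in the last row (Corollary~\ref{cor:table}). In the second row, Theorems~\ref{thm:approx} and~\ref{thm:lb-approx} also give the cost of every $k>k^*$.}
\label{tab:main}
\end{table}

Our contributions are as follows.
\begin{itemize}[leftmargin=*]
\item We give a reduction, \name, that removes $k$ bits of side information from any $(\eps,\delta)$-DP learner. It multiplies the sample size by $O(1+k/\log(\eps/\delta))$, and it remains private when $2^k\gg1/\delta$.
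\item For learners with a fixed number of Gaussian rounds, we replace the multiplicative cost by an additive one. No convexity, smoothness or stability is assumed.
\item We prove that both results are optimal. A single family of linear problems, a tree in which each clue leads to a longer one, gives all the lower bounds.
\end{itemize}

\section{Related Work}

Preconditioning before privatization is studied by \citet{asi2021}, \citet{li2022} and \citet{ganesh2025}. Several works measure the value of one kind of outside knowledge, including public examples \citep{alon2019,ganesh2023,ullah2024} and a known covariance \citep{dagan2024,gaucher2026}. We instead fix the amount of side information and leave its form arbitrary.

Removing side information is an instance of private selection from private candidates. \citet{gupta2010} and \citet{liu2019} solve it by random repetition, which amounts to conditioning on a good output. Liu and Talwar also use the fact that the logarithm of a private algorithm's success probability has low sensitivity. Our first reduction uses both ideas, together with sample splitting in the spirit of \citet{nissim2007}. \citet{papernot2022} analyze repetition under R\'enyi DP. \citet{chaudhuri2013} avoid the overhead when the validation score is a stable function of the data. The lower bounds we know in this line of work concern particular procedures or black-box access to the candidates.

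Selecting the best of $2^k$ \emph{fixed} models needs $\Omega(k)$ examples \citep{bafna2017,steinke2017}, which accounts only for an additive cost. We adapt the tracing argument of \citet{steinke2017}, which builds on fingerprinting \citep{bun2014}. We use a different prior and apply it at every level of a tree. \citet{asi2026} prove stronger selection bounds for algorithms restricted to noisy aggregation. In our lower bounds, the algorithm without side information is unrestricted.

\section{Preliminaries and Setup}

Two datasets are neighbors if they differ in one example. The sensitivity of a function is its largest change between neighbors, in $\ell_2$ norm for vectors.

\begin{definition}[Differential privacy \citep{dwork2006,bun2016}]
An algorithm $\M$ is $(\eps,\delta)$-DP if $\Pr[\M(D)\in O]\le e^\eps\Pr[\M(D')\in O]+\delta$ for all neighbors $D,D'$ and events $O$. It is $\rho$-zCDP if the R\'enyi divergence satisfies $D_\lambda(\M(D)\|\M(D'))\le\lambda\rho$ for all neighbors and all $\lambda>1$.
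\end{definition}

We use the following standard facts \citep{mcsherry2007,bun2016,balle2018}.
\begin{itemize}[leftmargin=*]
\item Privacy parameters add under adaptive composition. An $(\eta,0)$-DP algorithm is $\eta^2/2$-zCDP. A $\rho$-zCDP algorithm is $(\rho+2\sqrt{\rho\ln(1/\delta)},\delta)$-DP for every $\delta$.
\item Adding $\mathcal N(0,\sigma^2I)$ to a function of sensitivity $\Delta$ is $\Delta^2/(2\sigma^2)$-zCDP.
\item If a score $u$ has sensitivity $\Delta$, then sampling with density proportional to $e^{-\eta u/(2\Delta)}$ with respect to a public distribution is $(\eta,0)$-DP.
\item Running an $(\eps,\delta)$-DP algorithm on a random fraction $q$ of the data is $(\ln(1+q(e^\eps-1)),q\delta)$-DP.
\end{itemize}

A learning problem is given by a loss $f(x;w)\in[0,1]$. Examples are i.i.d.\ from an unknown distribution $P$, and the risk of a model is $F_P(w)=\E_{x\sim P}f(x;w)$.

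\begin{definition}[Learner with side information]
A learner with $k$ bits of side information is a family $\{\M_a\}_{a\in\A}$ of algorithms on $n$ examples, with $|\A|\le2^k$. It satisfies a privacy guarantee if every $\M_a$ does. It \emph{attains} risk $\tau$ on $P$ if some $a$ has $\Pr_{S\sim P^n}[F_P(\M_a(S))\le\tau]\ge1-\beta$.
\end{definition}

The good value of $a$ may depend on $P$ arbitrarily. It could encode a preconditioner, a list of frequent tokens, a few public examples or a hyperparameter setting.

\begin{definition}[Gaussian learner]
An $r$-round Gaussian learner with budget $\rho$ observes
\[
Y_t=G_t(S;a,Y_1,\dots,Y_{t-1})+\mathcal N(0,I),\qquad t=1,\dots,r,
\]
and outputs a model $w(a,Y_1,\dots,Y_r)$. Whatever its other arguments, $G_t$ has sensitivity at most $\Delta_t$ in $S$, where $\sum_t\Delta_t^2\le2\rho$.
\end{definition}

Such a learner is $\rho$-zCDP. Coordinates on which $G_t$ vanishes can supply any further randomness. Output perturbation and sufficient-statistics perturbation have $r=1$. Running $T$ steps of \texttt{AdaDPS} on a public batch schedule has $r=T$.

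\textbf{Notations.} Fix an accuracy $\alpha\in(0,1)$ and a failure probability $\beta\in(0,1/20]$. Let
\[
\Theta=\{j\alpha:0\le j\le\lceil1/\alpha\rceil\},\qquad \kappa=\ln\big(2^k|\Theta|/\beta\big)=O\big(k+\log\tfrac1{\alpha\beta}\big).
\]
We write $\hat F_V$ for the average loss on a validation set $V$ of size $v$, and $(z)_+=\max\{z,0\}$.

\section{\name: Private Learning without Side Information}

\name{} privately chooses a value $a$ together with a target risk $\theta$. It then steers $\M_a$ toward a model that meets the target. Success is measured by the soft indicator
\[
g_\theta(w)=\exp\big(-\gamma\,(\hat F_V(w)-\theta)_+\big)\in(0,1].
\]

Both options below start with the same subroutine. Suppose that scores $u_{a,\theta}$, where smaller is better, have sensitivity $\Delta$. Given a number $u_0$, put $\Lambda=2\Delta\kappa/\eta$ and
\[
\tilde u_{a,\theta}=\max\Big\{u_{a,\theta}-u_0-\Lambda,\ \ u_0+\Lambda-\min_{a'\in\A,\ \theta'<\theta}u_{a',\theta'}\Big\},
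\]
where an empty minimum is $+\infty$. The routine $\textsc{Select}(u,u_0,\Delta,\eta)$ samples $(a,\theta)\in\A\times\Theta$ with probability proportional to $e^{-\eta\tilde u_{a,\theta}/(2\Delta)}$. The second term of $\tilde u$ penalizes targets that are needlessly high.

\paragraph{Option 1 (Any $(\eps,\delta)$-DP Learner).} This option has a parameter $L>0$. Let $m=\lceil32\kappa/L\rceil$ and $\gamma=\eps v/m$. Split the data into blocks $S_1,\dots,S_m$ of size $n$ and the validation set $V$.
\begin{enumerate}[leftmargin=*]
\item Compute $s_{a,\theta,b}=\E_{w\sim\M_a(S_b)}g_\theta(w)$ and $u_{a,\theta}=-\sum_{b=1}^m\ln(s_{a,\theta,b}+e^{-L})$.
\item Let $(a,\theta)=\textsc{Select}(u,\ m(\ln2+L/4),\ \eps,\ \eps)$.
\item Let $\bar\mu_a$ be the average of the laws of $\M_a(S_1),\dots,\M_a(S_m)$, and let $\bar s=\int g_\theta\,d\bar\mu_a$. Sample $w$ from the measure $g_\theta\,d\bar\mu_a/(\bar s+e^{-L})$. With the remaining probability, output a failure symbol $\perp$ (or any fixed model).
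\end{enumerate}

\paragraph{Option 2 (Gaussian Learners).} This option has a parameter $\eta>0$. Let $K=\eta^2/\rho$ and $\gamma=\eta v$. Split the data into one block $S$ of size $n$ and $V$. For a partial transcript $\sigma=(a,y_1,\dots,y_t)$, let $s_\theta(\sigma)$ be the expected value of $g_\theta(w)$ when the learner continues from $\sigma$ on $S$. Define
\[
u_\theta(\sigma)=\sqrt{K+\ln(1/s_\theta(\sigma))}.
\]
\begin{enumerate}[leftmargin=*]
\item Let $(a,\theta)=\textsc{Select}(u,\sqrt{K+1},\sqrt\rho,\eta)$ with $u_{a,\theta}=u_\theta(a)$. Set $\sigma_0=(a)$.
\item For $t=1,\dots,r$, release $\tilde Y_t=G_t(S;\sigma_{t-1})+\mathcal N(0,I/2)$. Sample $y_t$ from $\mathcal N(\tilde Y_t,I/2)$ reweighted by
\[
\exp\big(-\tfrac{\sqrt K}{2}\,u_\theta(\sigma_{t-1},y)\big)\ \text{ if }t<r,\qquad g_\theta\big(w(\sigma_{r-1},y)\big)\ \text{ if }t=r.
\]
Set $\sigma_t=(\sigma_{t-1},y_t)$.
\item Output $w(\sigma_r)$.
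\end{enumerate}

\textbf{Privacy guarantees.} The following holds for all datasets, whether or not any value of $a$ is useful.

\begin{theorem}[Privacy of \name]\label{thm:privacy}
If $\delta e^L\le\eps$, then Option 1 is $(3\eps,\delta e^L)$-DP. Option 2 is $(2\rho+\frac52r\eta^2)$-zCDP.
\end{theorem}

\subsection{Intuition for the Two Options}

A preconditioner leaves the set of models unchanged. We therefore cannot choose $a$ by comparing the best losses of different model classes, and must ask how well $\M_a$ itself would do. The logarithm of its success probability has low sensitivity until that probability falls to about $\delta$. One block thus separates a good value from a useless one by $\ln(1/\delta)$ nats. Selection needs $k$ nats, which gives $k/\ln(1/\delta)$ blocks. The selected value may still succeed with probability only $e^{-L/2}$, and the last step of Option 1 repairs this by conditioning.

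Under Gaussian noise, the quantity with low sensitivity is the \emph{square root} of minus the log success probability. At a constant budget, selection on one block gives a value that succeeds with probability $e^{-O(k^2)}$. Conditioning on such a rare event would destroy privacy. Option 2 instead adds only half of the first round's noise, and treats the other half as new side information. Reverse hypercontractivity shows that $O(k^2)$ bits of it suffice. We have then removed one round at the price of squaring $k$. After $r$ steps, we are choosing among $e^{O(k^{2^r})}$ fixed models, which the validation set can do.

\textbf{Comparison to \citet{papernot2022}.} With one round and $2^k$ candidates, random repetition has privacy loss of order $\sqrt{\rho k}$. Option 2 is $O(\rho)$-zCDP for every $k$, given $O(k^2)$ validation examples at constant $\alpha$ and $\rho$. Theorem~\ref{thm:lb-gauss} shows that no such improvement is possible for learners with many rounds.

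\section{Sample Complexity Analysis}

\subsection{Upper Bounds}

In both theorems, $\tau$ is any risk that the learner with side information attains on $P$. \name{} is not told $\tau$. The proofs are in Appendix~\ref{app:upper}.

\begin{theorem}\label{thm:approx}
Let $L\ge2\ln(1/\beta)$ and $v=\big\lceil(32\kappa+L)\big(\frac1{\alpha\eps}+\frac1{\alpha^2}\big)\big\rceil$. Option 1 uses $n\lceil32\kappa/L\rceil+v$ examples. With probability at least $1-20\beta$, it outputs $w$ with $F_P(w)\le\tau+4\alpha$.
\end{theorem}

Suppose that $\eps\le1$ and $\delta\le\eps\beta^4$. Take $L=\min\{2\kappa,\frac12\ln(\eps/\delta)\}$, and run Option 1 on a random $1/20$ of the data. The result is an $(\eps,\sqrt\delta)$-DP learner without side information that uses
\begin{equation}\label{eq:rate}
N=O\left(n+\frac{n\kappa}{\ln(\eps/\delta)}+\frac{\kappa}{\alpha\eps}+\frac{\kappa}{\alpha^2}\right)
\end{equation}
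examples. Setting $\delta=0$ recovers the additive bound for pure DP.

\begin{theorem}\label{thm:gauss}
Let $r\ge1$, $R=K\big(80(1+\kappa/K)\big)^{2^r}$ and $v\ge R\big(\frac1{\alpha\eta}+\frac1{\alpha^2}\big)$. Option 2 uses $n+v$ examples. With probability at least $1-10\beta$, it outputs $w$ with $F_P(w)\le\tau+4\alpha$.
\end{theorem}

The choice $\eta=\sqrt{\rho/r}$ gives a $4.5\rho$-zCDP learner that needs only
\begin{equation}\label{eq:additive}
v=\Big\lceil(160\,r\kappa)^{2^r}\Big(\frac1{\alpha\sqrt\rho}+\frac1{\alpha^2}\Big)\Big\rceil
\end{equation}
additional examples. This number depends neither on $n$ nor on the dimension.

\textbf{Remark (Long Side Information).} Only the information content matters. Suppose that the side information is random, that it is good with probability at least $1/2$, and that its law has KL divergence at most $k$ from a fixed distribution $\pi_0$. By data processing, the good values have $\pi_0$-mass at least $e^{-2k}/4$. With probability $1-\beta$, a list of $\lceil4e^{2k}\ln(1/\beta)\rceil$ draws from $\pi_0$ contains one, and this list can serve as $\A$.

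\subsection{Lower Bounds}

Call a learner on $N$ examples \emph{admissible} if it has no side information and is either $(1,\frac1{100N})$-DP or $1$-zCDP. Call a family of distributions \emph{$N$-hard} if every admissible learner on $N$ examples has expected risk at least $0.45$ on some member. Throughout this subsection, $\beta=10^{-3}$ and the loss is linear on a simplex. The proofs are in Appendix~\ref{app:lower}.

\begin{theorem}\label{thm:lb-approx}
There is a constant $C$ such that the following holds for $40\le k\le2N$ and $\delta\in(0,1/2]$. There is an $N$-hard family on which a $(1,\delta)$-DP learner with $k$ bits of side information attains risk $0$ from
\[
n=\big\lceil CN\ln(1/\delta)/k\big\rceil
\]
examples. If $k\ge\max\{40,2N\}$, the same holds with $n=0$.
\end{theorem}

This matches the second and later terms of \eqref{eq:rate} at constant $\alpha$ and $\eps$, whenever $\sqrt\delta\le1/(100N)$. The first term is also necessary, since side information may be useless (Appendix~\ref{app:lb-approx}). The worst-case sample size without side information is therefore
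\[
\Theta\big(n+k+nk/\ln(1/\delta)\big).
\]

\begin{theorem}\label{thm:lb-gauss}
There is a constant $C$ such that the following holds for $1\le n\le N$, $\rho\le1$ and $r\ge1$. Let $\bar\rho=\rho n^2/N^2$, and suppose that
\[
k\ \ge\ \frac{C}{\bar\rho}\,\max\{1,N\bar\rho\}^{1/2^r}.
\]
Then there is an $N$-hard family on which a Gaussian learner with at most $r$ rounds, budget $\rho$ and $k$ bits of side information attains risk $0$ from $n$ examples.
\end{theorem}

The learner in this theorem preconditions and then privatizes. In each round it multiplies the gradients by a $0/1$ diagonal matrix, clips them and adds Gaussian noise. The side information chooses the first matrix.

Two cases deserve mention. First, fix $r$, $\rho$ and any ratio $N/n$. The hypothesis then holds with $n=\Omega(k^{2^r})$, so the exponent in \eqref{eq:additive} cannot be lowered. Second, take $r=\lceil\log_2\log_2N\rceil$ and $N=n$. The hypothesis then holds for $k\ge2C/\rho$. Hence no algorithm can reach a constant privacy budget once $\sqrt{\rho k}$ is large, even with full knowledge of the problem. This is the point at which random repetition also stops doing so.

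\begin{corollary}\label{cor:table}
Let $\alpha=1/20$, let $n$ be large enough, and let $\delta\le n^{-3}$ and $\rho\le1/(64\ln n)$. The following hold in every row of Table~\ref{tab:main}.
\begin{enumerate}[leftmargin=*]
\item[(i)] If $k\le k^*$, then an admissible learner on $O(n)$ examples matches every attained risk up to $4\alpha$, with probability at least $0.98$. In the last row, we require $k\le k^*/(1600r)$ when $(n\rho)^{1/2^r}\ge160$.
\item[(ii)] For every integer $c\ge1$, there is $C_c$ such that whenever $k\ge C_ck^*$, some learner of that row attains risk $0$ on a $cn$-hard family.
\end{enumerate}
\end{corollary}

\section{Conclusion}

We determined the worst-case value of $k$ bits of side information to a private learner. Under approximate DP, it is a factor $1+k/\log(1/\delta)$ in sample size, plus $k$ examples. For a Gaussian learner with $r$ rounds, it is at most $O(k^{2^r})$ examples, and this exponent is attained. So even a short public hint can replace a large amount of private data, but for Gaussian learners this requires adaptivity.

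The results have limits. They concern sample size only: \name{} evaluates exact expectations for all $2^k$ values and is not efficient. The lower bounds are for constant accuracy and privacy. Their dimension is exponential in $N$, as it must be for linear losses on a simplex. We do not know whether \eqref{eq:rate} can be achieved with $\delta$ in place of $\sqrt\delta$. For an arbitrary $\rho$-zCDP learner with $k\rho\gg1$, our bounds place the multiplier of $n$ between $\sqrt{k\rho}$ and $k\rho$, and closing this gap remains open.

\appendix

\section{Upper Bounds}\label{app:upper}

Let $a^*$ be a value that attains $\tau$. Let $\theta^*$ be the least element of $\Theta$ that is at least $\min\{\tau+\alpha,1\}$, so that $\theta^*<\tau+2\alpha$. To prove $F_P(w)\le\tau+4\alpha$, it suffices to show
\begin{equation}\label{eq:three}
\theta\le\theta^*,\qquad \hat F_V(w)\le\theta+\alpha,\qquad F_P(w)\le\hat F_V(w)+\alpha.
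\end{equation}
We say that $w$ \emph{overfits} if the last inequality fails. By Hoeffding's inequality, a model that is independent of $V$ overfits with probability at most $e^{-2v\alpha^2}$.

\begin{lemma}\label{lem:select}
\textsc{Select} is $(\eta,0)$-DP. If $u_{a^*,\theta^*}\le u_0$, then with probability at least $1-\beta$ its output satisfies $\theta\le\theta^*$ and $u_{a,\theta}\le u_0+4\Delta\kappa/\eta$.
\end{lemma}
\begin{proof}
The scores $\tilde u$ have sensitivity $\Delta$, which gives privacy. Take the least $\theta$ with $\min_au_{a,\theta}\le u_0+\Lambda$, together with a minimizing $a$. This pair has $\tilde u\le0$. So the output has $\tilde u\ge\Lambda$ with probability at most $|\A||\Theta|e^{-\kappa}\le\beta$. If $\tilde u_{a,\theta}<\Lambda$, then $u_{a,\theta}<u_0+2\Lambda$, and $u_{a',\theta'}>u_0$ whenever $\theta'<\theta$. The latter forces $\theta\le\theta^*$.
\end{proof}

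\begin{lemma}\label{lem:good}
Let $S\sim P^n$ be independent of $V$, and let $v\alpha^2\ge\ln(1/\beta)$. With probability at least $1-4\beta$ over $(S,V)$, we have $\E_{w\sim\M_{a^*}(S)}g_{\theta^*}(w)\ge1/2$.
\end{lemma}
\begin{proof}
We have $1-g_{\theta^*}(w)\le\ind\{\hat F_V(w)>\theta^*\}$. This event is impossible if $\theta^*\ge1$. Otherwise $\theta^*\ge\tau+\alpha$, and the event has probability at most $\beta+e^{-2v\alpha^2}\le2\beta$. Markov's inequality finishes the proof.
\end{proof}

\subsection{Proof for Theorem~\ref{thm:privacy} (Privacy)}

\textbf{Option 1.} Suppose that an example of $S_b$ changes. Then $s_{a,\theta,b}$ becomes $s'\le e^\eps s_{a,\theta,b}+\delta$. Since $\delta\le\eps e^{-L}$,
\[
s'+e^{-L}\le e^\eps\big(s_{a,\theta,b}+e^{-L}\big).
\]
The reverse inequality holds by symmetry, and the other blocks are unaffected. Suppose instead that an example of $V$ changes. Then $g_\theta$ changes pointwise by a factor of at most $e^{\eps/m}$, and so does each of the $m$ quantities $s_{a,\theta,b}+e^{-L}$. In both cases $u_{a,\theta}$ changes by at most $\eps$. Hence step 2 is $(\eps,0)$-DP.

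Now fix $(a,\theta)$. Step 3 gives an event $O$ the probability
\[
\frac{\int_Og_\theta\,d\bar\mu_a+e^{-L}\ind\{\perp\in O\}}{\bar s+e^{-L}}.
\]
The numerator is at most $e^\eps$ times its value on a neighbor, plus $\delta$. The denominator is at least $e^{-L}$, and it changes by a factor of at most $e^\eps$. So step 3 is $(2\eps,\delta e^L)$-DP, and composition gives the claim.

\textbf{Option 2.} We first show that $u_\theta(\sigma)$ has sensitivity $\sqrt\rho$. Let $p$ and $p'$ be the values of $\ln(1/s_\theta(\sigma))$ on two neighbors.

If they differ in $V$, then $|p-p'|\le\eta$. So $u$ changes by at most $\eta/(2\sqrt K)=\sqrt\rho/2$.

If they differ in $S$, we use that the continuation from $\sigma$ is $\rho$-zCDP. H\"older's inequality and $g_\theta\le1$ give
\[
e^{-p'}\le e^{(\lambda-1)\rho}\,e^{-p(\lambda-1)/\lambda}\qquad\text{for all }\lambda>1.
\]
When $p>\rho$, the choice $\lambda=\sqrt{p/\rho}$ yields $p'\ge(\sqrt p-\sqrt\rho)^2$. Thus $\sqrt{p'}\ge\sqrt p-\sqrt\rho$ in all cases, and the same holds with $p,p'$ exchanged. Since $z\mapsto\sqrt{K+z^2}$ is $1$-Lipschitz, $u$ changes by at most $\sqrt\rho$.

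We have $\sqrt K/2=\eta/(2\sqrt\rho)$. So \textsc{Select} and the draws of $y_1,\dots,y_{r-1}$ are each $(\eta,0)$-DP given the earlier releases. The logarithm of the last weight has sensitivity $\eta$, so the draw of $y_r$ is $(2\eta,0)$-DP. The releases $\tilde Y_t$ cost $\sum_t\Delta_t^2\le2\rho$ in zCDP. The total is at most $2\rho+r\eta^2/2+2\eta^2\le2\rho+\frac52r\eta^2$. \qed

\subsection{Proof for Theorem~\ref{thm:approx} (Approximate privacy)}

By Lemma~\ref{lem:good} and Markov's inequality, with probability at least $1-16\beta$ at most $m/4$ blocks have $s_{a^*,\theta^*,b}<1/2$. Each such block contributes at most $L$ to $u_{a^*,\theta^*}$, and every other block contributes at most $\ln2$. So $u_{a^*,\theta^*}\le m(\ln2+L/4)$.

By Lemma~\ref{lem:select}, outside a further probability $\beta$ we have $\theta\le\theta^*$ and
\[
u_{a,\theta}\le m(\ln2+L/4)+4\kappa\le mL/2.
\]
Here we used $L\ge2\ln20>8\ln2$ and $mL\ge32\kappa$. The inequality between arithmetic and geometric means now gives
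\[
\bar s+e^{-L}\ge\exp(-u_{a,\theta}/m)\ge e^{-L/2}.
\]
Hence step 3 outputs $\perp$ with probability at most $e^{-L/2}\le\beta$.

Since $mL\le32\kappa+L$, we have $\gamma\alpha\ge L$. Every $w$ with $\hat F_V(w)>\theta+\alpha$ therefore has $g_\theta(w)\le e^{-L}$. Such a model is output with probability at most $e^{-L/2}\le\beta$.

Finally, on every dataset, the law of the output on models is at most $e^L\sum_a\bar\mu_a$. The measures $\bar\mu_a$ do not depend on $V$. So the output overfits with probability at most $2^ke^Le^{-2v\alpha^2}\le\beta$. Altogether, \eqref{eq:three} fails with probability at most $20\beta$. \qed

\subsection{Proof for Theorem~\ref{thm:gauss} (Gaussian rounds)}

We use reverse hypercontractivity \citep{borell1982}. Let $Z,Z'$ be independent standard Gaussian vectors. For $h>0$, let $T_\varrho h(z)=\E h(\varrho z+\sqrt{1-\varrho^2}Z')$, and write $\|h\|_p=(\E h(Z)^p)^{1/p}$. If $q<p<1$ and $\varrho^2\le(1-p)/(1-q)$, then $\|T_\varrho h\|_q\ge\|h\|_p$.

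\begin{lemma}\label{lem:split}
Let $h$ take values in $(0,1]$, and let $s=\E h(Z)$. For every $\zeta>0$, with probability at least $1-\zeta$ we have $T_{1/\sqrt2}h(Z)\ge\zeta^2s^4$.
\end{lemma}
\begin{proof}
Take $p=1/4$ and $q=-1/2$. Then $\E[(T_{1/\sqrt2}h)^{-1/2}]\le(\E h^{1/4})^{-2}\le s^{-2}$. Apply Markov's inequality.
\end{proof}

Define
\[
X_0=1+5\kappa/K,\qquad X_t=16X_{t-1}^2,\qquad B_t=KX_{t-1}^2,\qquad \beta_t=e^{-B_t/5}.
\]
Then $B_1\ge\max\{K,5\kappa\}$ and $B_{t+1}\ge2B_t$, so $\sum_t\beta_t\le2\beta$. Also $16X_{r-1}=(16X_0)^{2^{r-1}}$, which gives $256B_r\le R$. In particular,
\begin{equation}\label{eq:vlarge}
\eta v\alpha\ge8B_r,\qquad v\alpha^2\ge8B_r.
\end{equation}
We show by induction that, outside the failure events below,
\begin{equation}\label{eq:inv}
u_\theta(\sigma_t)\le\sqrt K\,X_t\qquad(0\le t<r).
\end{equation}

\textbf{The first selection.} By Lemmas~\ref{lem:select} and~\ref{lem:good}, with probability at least $1-5\beta$ we have $\theta\le\theta^*$ and
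\[
u_\theta(\sigma_0)\le\sqrt{K+1}+4\kappa/\sqrt K\le\sqrt K\,X_0.
\]

\textbf{One round.} Suppose that \eqref{eq:inv} holds at $t-1$, so that $s_\theta(\sigma_{t-1})\ge e^{-B_t}$. Condition on the data and the past, and let
\[
h(z)=s_\theta\big(\sigma_{t-1},\,G_t(S;\sigma_{t-1})+z\big).
\]
Then $\E h(Z)=s_\theta(\sigma_{t-1})$. Let $\bar s_t$ be the mean of $s_\theta(\sigma_{t-1},y)$ under $y\sim\mathcal N(\tilde Y_t,I/2)$. It has the law of $T_{1/\sqrt2}h(Z)$. By Lemma~\ref{lem:split}, with probability at least $1-\beta_t$,
\[
\bar s_t\ge\beta_t^2e^{-4B_t}=e^{-4.4B_t}\ge2e^{-5B_t}.
\]
Let $W_t$ be the normalizing constant in the draw of $y_t$.

Suppose that $t<r$. Since $s_\theta\le1$, the distribution $\mathcal N(\tilde Y_t,I/2)$ gives mass at least $e^{-5B_t}$ to the set of $y$ with $s_\theta(\sigma_{t-1},y)\ge e^{-5B_t}$. On that set,
\[
\tfrac{\sqrt K}2\,u_\theta(\sigma_{t-1},y)\le\tfrac12\sqrt{K(K+5B_t)}\le2B_t,
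\]
because $K\le B_t$. Hence $W_t\ge e^{-7B_t}$. The draw then has $\frac{\sqrt K}2u_\theta(\sigma_t)>8B_t$ with probability at most $e^{-8B_t}/W_t\le\beta_t$. Otherwise $u_\theta(\sigma_t)\le16B_t/\sqrt K=\sqrt K\,X_t$, which is \eqref{eq:inv} at $t$.

Suppose that $t=r$. Then $W_r=\bar s_r\ge e^{-7B_r}$. By \eqref{eq:vlarge}, the output has $\hat F_V(w)>\theta+\alpha$ with probability at most $e^{-\eta v\alpha}/W_r\le\beta_r$.

The rounds together fail with probability at most $2\sum_t\beta_t\le4\beta$.

\textbf{Overfitting.} Let $\mathcal E$ be the event that $W_t\ge e^{-7B_t}$ for all $t$. It holds outside the failures already counted. Consider a reference process that picks $(a,\theta)$ uniformly, generates each $\tilde Y_t$ as before, and draws $y_t\sim\mathcal N(\tilde Y_t,I/2)$ without reweighting. Its output is independent of $V$.

All weights are at most $1$. So, given the data, the density of the true process with respect to the reference process is at most $|\A||\Theta|\prod_tW_t^{-1}$. On $\mathcal E$, this is at most
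\[
\exp\Big(\kappa+7\sum_tB_t\Big)\le e^{15B_r}.
\]
By \eqref{eq:vlarge}, the probability that $\mathcal E$ holds and $w$ overfits is at most $e^{15B_r-2v\alpha^2}\le e^{-B_r}\le\beta$. Altogether, \eqref{eq:three} fails with probability at most $10\beta$. \qed

\section{Lower Bounds}\label{app:lower}

\subsection{A tree of clues}

Fix $N$, a depth $r\ge0$, and real numbers $k_1,\dots,k_{r+1}$ such that
\begin{equation}\label{eq:cond}
k_1\ge40,\qquad k_{l+1}\ge2k_l\ \text{ and }\ k_l\le2N\ \text{ for }1\le l\le r,\qquad k_{r+1}\ge2N.
\end{equation}
Consider the tree with root at level $0$ in which each node of level $l-1$ has $\lfloor2^{k_l}\rfloor$ children. The leaves are at level $r+1$. For $1\le l\le r$, put
\[
b_l=\frac{k_l}{10},\qquad q_l=\frac{2^{-l}k_l}{10^4N}.
\]
Then $\sum_lq_l\le1$ and $\sum_lNq_l/b_l\le10^{-3}$.

\textbf{The problem.} An example is a $0/1$ vector. It has one \emph{clue coordinate} for each node of levels $2,\dots,r+1$, and one \emph{loss coordinate} for each leaf. A model is a probability vector $w$ supported on the loss coordinates, and $f(x;w)=\langle x,w\rangle$.

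\textbf{The distributions.} Every internal node $z$ has a \emph{marked} child $\pi(z)$. Every node $z$ of levels $1,\dots,r$ has a strength $\xi_z\in[0,1]$, which equals $1$ if $z$ is marked. Given these, an example is generated as follows.
\begin{itemize}[leftmargin=*]
\item It has type $l\in\{1,\dots,r\}$ with probability $q_l$, and type $0$ otherwise.
\item An example of type $l\ge1$ \emph{opens} each node $z$ of level $l$ independently with probability $\xi_z^2$. Opening $z$ sets the clue coordinate of $\pi(z)$ to $1$. All other clue coordinates are $0$.
\item Loss coordinates are $0$ at marked leaves, and are independent fair bits at the other leaves.
\end{itemize}
A marked leaf has risk $0$, and any other leaf has risk $1/2$. The side information is the marked child of the root, which takes at most $2^{k_1}$ values.

\begin{proposition}\label{prop:hard}
Under \eqref{eq:cond}, this family is $N$-hard.
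\end{proposition}

\begin{proof}
Choose the marked children uniformly and independently. Give each unmarked node of level $l\le r$ an independent strength with density proportional to $e^{-b_l\xi}$ on $[0,1]$. Let $\M$ be admissible. After sampling a leaf from its output, we may assume that it returns a leaf $z_{r+1}$, with ancestors $z_0,\dots,z_r$. It suffices to show that $z_{r+1}$ is marked with probability at most $0.1$.

Let $J_z$ be the number of examples that open $z$. The root has $J_{z_0}=0$. For each $l$, define the events
\begin{align*}
\mathsf{Guess}_l&=\{z_l\text{ is marked and }J_{z_{l-1}}=0\}&&(1\le l\le r+1),\\
\mathsf{Leak}_l&=\{z_l\text{ is unmarked and }J_{z_l}\ge1\}&&(1\le l\le r).
\end{align*}
Suppose that $z_{r+1}$ is marked, and take the least $l\ge1$ such that $z_l,\dots,z_{r+1}$ are all marked. If $J_{z_{l-1}}=0$, then $\mathsf{Guess}_l$ holds. Otherwise $l\ge2$ and $\mathsf{Leak}_{l-1}$ holds. We bound these events in turn. Throughout, we condition on the types of the examples, and let $N_l$ be the number of type $l$.

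\textbf{Guessing is unlikely.} By Markov's inequality, $N_l\le b_l$ holds for all $l$ except with probability $10^{-3}$. Assume that it does.

The \emph{pattern} of a node of level $l\le r$ is the set of examples that open it. It is \emph{full} if it contains all examples of type $l$. The pattern of a leaf is the set of examples with loss $0$ there, and it is full if it contains all $N$ examples. Marked nodes have full patterns. Given the marks, and averaging over the strengths, the patterns of unmarked nodes are independent and have a common law within each level.

An unmarked node of level $l\le r$ has a full pattern with probability
\[
\E\,\xi^{2N_l}\ge\Pr[\xi\ge1/2]\cdot4^{-b_l}\ge\tfrac12e^{-b_l}4^{-b_l}\ge2^{-5b_l}=2^{-k_l/2}.
\]
For an unmarked leaf, the probability is $2^{-N}\ge2^{-k_{r+1}/2}$. So a node of level $l-1$ has at least $2^{k_l/2}/2$ unmarked full children in expectation. There are at most $2^{k_l}$ such nodes, by \eqref{eq:cond}. By a Chernoff bound and a union bound, each of them has at least $2^{k_l/2}/4$ full children, except with probability $2^{k_l}\exp(-2^{k_l/2}/16)$.

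The blocks consisting of $\pi(z)$ and the patterns of the children of $z$ are independent across $z$. Given all patterns, the $\pi(z)$ are therefore independent, and each is uniform over the full children of $z$. The dataset is determined by the patterns and by the values $\pi(z)$ for nodes with $J_z\ge1$. So for each $z$ with $J_z=0$, the mark $\pi(z)$ remains uniform over the full children given the patterns, the dataset and the output. Since $k_l\ge40\cdot2^{l-1}$, we obtain
\[
\Pr\Big[\bigcup_l\mathsf{Guess}_l\Big]\le10^{-3}+\sum_{l=1}^{r+1}\Big(2^{k_l}e^{-2^{k_l/2}/16}+4\cdot2^{-k_l/2}\Big)\le2\cdot10^{-3}.
\]

\textbf{Leaking is unlikely.} Here the types are arbitrary. Put $\delta'=1/(100N)$. For all neighbors $D,D'$ and every function $\phi$ with values in $[0,b]$,
\begin{equation}\label{eq:test}
\E\,\phi(\M(D))\le e\sqrt{\E\,\phi(\M(D'))^2}+\delta'b.
\end{equation}
For $(1,\delta')$-DP, this follows by integrating the definition over the level sets of $\phi$. For $1$-zCDP, it follows from Cauchy--Schwarz and $D_2\le2$.

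Fix $l\le r$ and write $b=b_l$. For each example $x_i$ of type $l$, define a function of the output leaf by
\[
\phi_i=\frac{\ind\{z_l\text{ is unmarked}\}\ \ind\{x_i\text{ opens }z_l\}}{\xi_{z_l}+1/b}\in[0,b].
\]
Let $D'$ be the dataset with $x_i$ replaced by an independent example of type $l$. Given the marks and strengths, $\M(D')$ is independent of $x_i$. Hence
\[
\E\,\phi_i(\M(D'))^2\le\sup_\xi\frac{\xi^2}{(\xi+1/b)^2}\le1.
\]
Apply \eqref{eq:test} conditionally on the marks, the strengths, $D$ and $D'$. Then use Jensen's inequality and sum over $i$. This gives
\begin{equation}\label{eq:traceup}
\E\left[\frac{\ind\{z_l\text{ is unmarked}\}\,J_{z_l}}{\xi_{z_l}+1/b}\right]\le N_l(e+\delta'b).
\end{equation}

To bound the left side from below, condition on the marks, the dataset and the output. For an unmarked node $z$ with $J_z=J$, the posterior density of $\xi_z$ is proportional to
\[
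\xi^{2J}e^{-b\xi}\cdot(1-\xi^2)^{N_l-J}\ind\{\xi\le1\}.
\]
This is a Gamma density of shape $2J+1$ and rate $b$, multiplied by a nonincreasing function. Its mean is therefore at most $(2J+1)/b$. By Jensen's inequality, the conditional mean of $J/(\xi_z+1/b)$ is at least
\[
\frac{bJ}{2J+2}\ge\frac b4\,\ind\{J\ge1\}.
\]
So the left side of \eqref{eq:traceup} is at least $\frac b4\Pr[\mathsf{Leak}_l]$. Averaging over the types and summing over $l$,
\[
\sum_l\Pr[\mathsf{Leak}_l]\le4e\sum_l\frac{Nq_l}{b_l}+4N\delta'\le0.051.
\]
Thus the output leaf is marked with probability less than $0.1$.
\end{proof}

\subsection{Proof for Theorem~\ref{thm:lb-approx} (Approximate privacy)}\label{app:lb-approx}

If $k\ge\max\{40,2N\}$, take $r=0$ and $k_1=k$. The side information is then the marked leaf.

If $40\le k\le2N$, take $r=1$, $k_1=k$ and $k_2=4N$. In both cases Proposition~\ref{prop:hard} gives hardness.

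In the second case, the learner receives a node $a$ of level $1$. Each example votes for the first child of $a$ whose clue coordinate is $1$, if there is one. The learner adds Laplace noise of scale $2$ to each nonzero count, and keeps the children whose noisy count exceeds $1+2\ln(2/\delta)$. This stability-based histogram is $(1,\delta)$-DP \citep{bns2016}. The learner outputs a kept child, or a fixed leaf if there is none.

When $a$ is marked, all examples of type $1$ vote for $\pi(a)$, and there are no other votes. The number of votes is binomial with mean $nq_1\ge C\ln(1/\delta)/(2\cdot10^4)$. For a large enough $C$, the marked leaf $\pi(a)$ is output with probability at least $0.999$. \qed

\textbf{The term $n$.} For $n\ge400$, take $r=0$ and $k_1=n/10$. This family is $\lfloor n/20\rfloor$-hard. Now sample a leaf with weight $\exp(-\frac12\sum_i\text{loss}_i)$ using $n$ examples. This is $(1,0)$-DP and needs no side information. The marked leaf has weight $1$. The other leaves have expected total weight at most $2^{n/10}\big(\frac{1+e^{-1/2}}2\big)^n\le0.87^n$. So this learner attains risk $0$.

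\subsection{Proof for Theorem~\ref{thm:lb-gauss} (Gaussian rounds)}

Let $C_0=256\cdot10^8$ and $C=8C_0$. Put $y=\bar\rho k/C$ and
\[
k_l=C_0\,8^l\,y^{2^{l-1}}/\bar\rho\qquad(l\ge1).
\]
Then $k_1=k\ge C$. The hypothesis gives $y\ge1$ and $y^{2^r}\ge N\bar\rho$. Hence $k_{l+1}\ge8k_l$ and $k_{r+1}\ge2N$. Replace $r$ by the least integer $r'\ge0$ with $k_{r'+1}\ge2N$. Now \eqref{eq:cond} holds, and the family is $N$-hard by Proposition~\ref{prop:hard}. By the choice of $k_l$,
\begin{equation}\label{eq:signal}
\rho\,2^{-l}(nq_l)^2=\frac{\bar\rho\,8^{-l}k_l^2}{10^8}=32k_{l+1}.
\end{equation}

The learner starts at the level-$1$ node given by the side information. In round $l$, it is at a node $z$ of level $l$. It restricts each gradient $\nabla_wf(x_i;w)=x_i$ to the clue coordinates of the children of $z$, and clips the result to unit norm. It multiplies the sum by $\sqrt{\rho2^{-l}}$ and adds $\mathcal N(0,I)$. It then moves to the child with the largest noisy value. At the end, it outputs the leaf it has reached.

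Nonnegative vectors in the unit ball are at distance at most $\sqrt2$. So $\Delta_l^2\le2\rho2^{-l}$, and the budget is at most $\rho$.

Suppose that $z$ is marked. Then the sum equals $n_l$ at $\pi(z)$ and $0$ elsewhere, where $n_l\sim\mathrm{Bin}(n,q_l)$ counts the examples of type $l$. Since $\rho\le1$, \eqref{eq:signal} gives $nq_l\ge\sqrt{32k_{l+1}}$. Therefore
\[
\Pr[n_l<nq_l/2]\le e^{-nq_l/8}\le e^{-\sqrt{k_{l+1}}/2}.
\]
If $n_l\ge nq_l/2$, then by \eqref{eq:signal} a wrong child wins with probability at most
\[
2^{k_{l+1}}\exp\big(-\rho2^{-l}n_l^2/4\big)\le2^{k_{l+1}}e^{-2k_{l+1}}\le e^{-k_{l+1}}.
\]
Since $k_{l+1}\ge8^lC$, these probabilities sum to less than $10^{-3}$. Outside them, the learner visits only marked nodes and outputs a marked leaf. \qed

\subsection{Proof for Corollary~\ref{cor:table}}

Here $\kappa\le k+O(1)$.

(i) The first two rows follow from \eqref{eq:rate} with $\eps=1$, since $\sqrt\delta\le n^{-3/2}$. A $\rho$-zCDP learner is $(1,e^{-1/(16\rho)})$-DP, and $e^{-1/(32\rho)}\le n^{-2}$. So \eqref{eq:rate} also gives the third row, even for $k\le160\min\{n,1/\rho\}$. This covers the last row when $(n\rho)^{1/2^r}<160$.

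Otherwise, $r\le\log_2\log_2n$. Use Option 2 with $\eta^2=1/(5r)$, which is $1$-zCDP and has $K=1/(5r\rho)$. For large $n$,
\[
\kappa\le\frac{k^*}{800r}=\frac{K(n\rho)^{1/2^r}}{160}.
\]
Hence $80(1+\kappa/K)\le(n\rho)^{1/2^r}$ and $R\le n/(5r)$. Theorem~\ref{thm:gauss} then applies with $v=O(n)$.

(ii) Take $N=cn$. If $k\ge2N$, the last sentence of Theorem~\ref{thm:lb-approx} applies in every row. This settles all cases with $k^*=n$. In the remaining cases, the second row follows from the first part of Theorem~\ref{thm:lb-approx}, ignoring any surplus examples. The last row follows from Theorem~\ref{thm:lb-gauss} with $\bar\rho=\rho/c^2$. The third row follows from the same theorem with $r=\lceil\log_2\log_2N\rceil$. \qed

\end{document}
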